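# Amplifying Dark Knowledge: Optimal Gains from Ranking Distillation for OOD Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

Ranking-based *out-of-distribution (OOD) detectors* rely on the order of a classifier's non-target logits, which can be faint relative to noise. In a Gaussian feature model, Denipitiyage et al. (2026) proved that square-loss self-distillation makes gaps between these logits better at separating in-distribution from OOD samples. Their result has two limitations: (i) the gain is a first-order factor smaller than 2; (ii) it does not cover their *Plackett–Luce distillation loss (PL-KD)*, whose analysis they left open. We show that in the same model, at small noise level $\sigma$, one round of PL-KD multiplies the separation by $\Theta(1/\sigma)$. Any fixed number $r$ of rounds multiplies it by $\Theta(\sigma^{-r})$. We give the leading constant and non-asymptotic error bounds. The one-round rate is optimal among smooth, Lipschitz, convex losses that treat the classes symmetrically and yield a non-vanishing margin. Softmax distillation gains at most a constant factor at any temperature, unless its weight decay is exponentially small.

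## 1. Introduction

A classifier may be confident on an input unlike its training data, and yet order the remaining classes in an unusual way. Detectors such as RankOOD [1] use this order to tell in-distribution (ID) samples from OOD samples. They benefit from training procedures that make the order pronounced on ID data.

Denipitiyage et al. [2] connected such procedures to *knowledge distillation (KD)* [3], and proposed the PL-KD loss. Their main theoretical result [2, Proposition 4] concerns one round of self-distillation under the square loss. To first order in the class similarities, it multiplies the ID–OOD separation of each non-target logit gap by a factor between 1 and 2, and preserves that of each target gap.

A bounded factor cannot rescue a signal that lies far below the noise. Nor does it explain why one should distil *rankings*, a question that [2, §5.3] leaves for future work. We answer this question, using their data model, teacher and measure of separation. Our contributions are as follows (see also Table 1).

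1. We determine the gain of PL-KD. It has order $1/\sigma$ per round, and target gaps are again preserved to leading order (§3).
2. We show that softmax KD gains only a constant, and that square-loss KD needs $\Omega(\sigma^{-r})$ rounds to match $r$ rounds of PL-KD (§4.1). We also show that the rate $1/\sigma$ is optimal over a broad class of losses (§4.2).
3. We give a regime in which every detector that sees only the ranking is at chance for the teacher and its KD students, while a simple such detector succeeds after PL-KD (§5).

**Table 1.** Separation of a non-target gap, for weak class similarities of size $\varepsilon$ and small noise $\sigma$.

| Training | Separation | Reference |
|---|---|---|
| Teacher | $\Theta(\varepsilon/\sigma)$ | [2] |
| Square-loss KD, one round | less than twice the teacher's | [2] |
| Square-loss KD, $r$ rounds | $O(r\varepsilon/\sigma)$ | Theorem 3(a) |
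| Softmax KD, fixed number of rounds | $O(\varepsilon/\sigma)$ | Theorem 3(b) |
| Any regular loss with constant margin, one round | $O(\varepsilon/\sigma^2)$ | Theorem 4 |
| **PL-KD, fixed number $r$ of rounds** | $\Theta(\varepsilon/\sigma^{r+1})$ | Theorem 1 |

## 2. Background and related work

### 2.1 The generative model

We use Assumptions 1–5 of [2], with $L\ge3$ classes. There are orthonormal background, local and global features $\mu_{\rm b}^{(i)}$, $\mu_{\rm s}^{(i)}$ and $\mu_{\rm g}^{(i,j)}=\mu_{\rm g}^{(j,i)}$. The class means
$$\mu^{(i)}=t_i\mu_{\rm b}^{(i)}+s_{ii}\mu_{\rm s}^{(i)}+\sum_{j\ne i}s_{ij}\mu_{\rm g}^{(i,j)},\qquad s_{ij}=s_{ji},$$
have equal norms, which we rescale to 1. A class $y$ is drawn uniformly. An ID sample has features $\Phi\sim\mathcal N(\mu^{(y)},\sigma^2I)$. An OOD sample has features $\Phi\sim\mathcal N(\beta s_{yy}\mu_{\rm s}^{(y)},\sigma^2I)$, where $\beta\in(0,1)$.

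The Gram matrix of the class means is $I+S$, where $S_{ij}=s_{ij}^2$ for $i\neq j$ and $S_{ii}=0$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Put
$$\varepsilon=\|S\|,\qquad \rho_y=\beta s_{yy}^2\le\beta,$$
and assume throughout that $\varepsilon\le1/2$.

A classifier has logits $f=W^\top\Phi$. The *separation* of a score $s$ on class $y$ is
$$\delta_y(s)=\frac{\mathbb E_{\rm id}[s\mid y]-\mathbb E_{\rm ood}[s\mid y]}{\mathbb V_{\rm id}[s\mid y]^{1/2}}.$$
For a linear score, the class-conditional AUROC is the standard normal distribution function at $\delta_y/\sqrt2$. Every linear score satisfies $|\delta_y|\le2/\sigma$.

### 2.2 Distillation losses

Each model minimises an expected loss over ID samples, plus the weight decay $\lambda\|W\|^2$ with $\lambda>0$. The initial teacher $f^{(0)}$ uses the loss $|f-e_y|^2$. Given a teacher $f^{\rm t}$, *square-loss KD* uses $|f-f^{\rm t}|^2$.

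For the other losses, we measure temperature in units of the teacher's mean margin
$$a=\mathbb E_{\rm id}\Big[f^{\rm t}_y-\tfrac1{L-1}\textstyle\sum_{j\ne y}f^{\rm t}_j\Big].$$
Thus the teacher's probabilities are $p(f^{\rm t}/(aT))$, where $p$ is the softmax. *Softmax KD* uses the cross-entropy of $p(f)$ against these probabilities.

*PL-KD* draws a ranking $\pi$ from the Plackett–Luce distribution with these probabilities. It uses the expectation over $\pi$ of the ListMLE loss [4],
$$\ell(\pi,f)=\sum_{i=1}^L\Big(\log\sum_{l\ge i}e^{f_{\pi(l)}}-f_{\pi(i)}\Big).$$
This is the population objective of PL-KD [2, Proposition 2]. We allow $T=0$, in which case $\pi$ sorts the teacher's logits. A separate student temperature would only rescale $W$ and $\lambda$.

### 2.3 The gain under the square loss

Fix distinct classes $y,j,k$, and put
$$d=S_{yj}-S_{yk},\qquad \tau=\sigma^2+\lambda,\qquad \phi=(1+L\tau)^{-1}.$$
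The teacher satisfies (see Appendix A)
$$\sigma\,\delta_y(f^{(0)}_j-f^{(0)}_k)=\frac{1-(1-\rho_y)\phi}{\sqrt2}\,d+O(\varepsilon^2),\qquad \sigma\,\delta_y(f^{(0)}_y-f^{(0)}_k)=\frac{1-\rho_y}{\sqrt2}+O(\varepsilon).\tag{1}$$
Let $\omega=\lambda/\tau$. Proposition 4 of [2] states that, to first order, square-loss KD preserves the second quantity and multiplies the first by
$$1+\frac{\omega}{1-\omega+\omega\phi}\Big(\phi-\frac{\rho_y}{\rho_y+L\tau}\Big).\tag{2}$$
This factor is less than 2, since $\omega\phi<1-\omega+\omega\phi$.

## 3. Ranking supervision amplifies dark knowledge

### 3.1 The gain of PL-KD

Let $f^{(r)}$ be the result of $r\ge1$ rounds of PL-KD at temperature $T$, starting from $f^{(0)}$. The relevant noise scale is
$$\nu=\sigma+T.$$

We first define the amplification factor. Put $n=L-1$, and let
$$\psi_i=1-\sum_{l=1}^i\frac1{n-l+1},\qquad h_n=\frac1{n-1}\sum_{i=1}^n\Big(1-\frac1i\Big).$$
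The $\psi_i$ are the centred Savage scores [5]. Let $q$ be the density of $\sigma\xi+T\gamma$, where $\xi$ is standard Gaussian and $\gamma$ is an independent standard Gumbel variable. Let $N_{(1)}\ge\dots\ge N_{(n)}$ be an ordered sample from $q$. Finally, let $w_*>0$ solve $2\lambda w_*=1/(e^{w_*}+n)$. Define
$$\kappa=\frac1{n-1}\sum_{i=1}^n\psi_i\,\mathbb E\big[-(\log q)'(N_{(i)})\big],\qquad A=\frac{\kappa}{w_*(2\lambda L+2\lambda w_*+h_n)}.\tag{3}$$

Unless stated otherwise, the positive constants $c,C$ and those in $O(\cdot)$ depend only on $L,\lambda,\beta,r$.

**Theorem 1.** *Suppose $\nu\le c$. Then $c/\nu\le A\le C/\nu$, and the following hold for all distinct $y,j,k$.*

*(a) If $\varepsilon\le c\nu^r$, then*
$$\sigma\,\delta_y(f^{(r)}_j-f^{(r)}_k)=\frac{(1-\rho_y)(1-\phi)}{\sqrt2}\,A^r d+O\Big(\frac{\varepsilon}{\nu^{r-1}}+\frac{\varepsilon^2}{\nu^{2r}}\Big),$$
$$\sigma\,\delta_y(f^{(r)}_y-f^{(r)}_k)=\frac{1-\rho_y}{\sqrt2}+O\Big(\frac\varepsilon{\nu^r}\Big).$$

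*(b) Suppose only that $\varepsilon\le c$. Let $g=\mathbb E_{\rm id}[f_j^{(0)}-f_k^{(0)}\mid y]/a$ be the teacher's normalised mean gap, with $j,k$ ordered so that $g\ge0$. Then*
$$c\min\{1,g/\nu\}-C\varepsilon\ \le\ \sigma\,\delta_y(f^{(1)}_j-f^{(1)}_k)\ \le\ C\min\{1,g/\nu\}+C\varepsilon,$$
*and $\sigma\,\delta_y(f^{(1)}_y-f^{(1)}_k)\ge c$.*

To compare with (2), suppose $|d|$ is at least a fixed fraction of $\varepsilon$. Then (1) and part (a) give
$$\boxed{\ \frac{\delta_y(f^{(r)}_j-f^{(r)}_k)}{\delta_y(f^{(0)}_j-f^{(0)}_k)}=\frac{(1-\rho_y)(1-\phi)}{1-(1-\rho_y)\phi}\;A^r\,\Big(1+O\big(\nu+\varepsilon/\nu^r\big)\Big).\ }$$
Thus, for $T\le\sigma$, **a factor below 2 is replaced by a factor of order $\sigma^{-r}$**. For example, $L=10$, $\lambda=1$ and $T=0$ give $A\approx0.75/\sigma$.

Part (b) assumes no relation between $\varepsilon$ and $\sigma$, and describes where amplification stops. Once the teacher's gap is comparable to $\nu$, the student's non-target gap is within a constant factor of the best linear score.

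The mechanism is as follows. A gap $g$ between two non-target logits changes the frequency with which one outranks the other by about $g/\nu$. The target class is ranked first however large its margin is. A student fitted to the rankings therefore has a target margin of order 1, and non-target gaps of order $g/\nu$.

### 3.2 The square loss as a limiting case

The student analysed in [2] is the high-temperature endpoint of the same family.

**Proposition 2.** *Fix any $\sigma>0$. Train one round of PL-KD from $f^{(0)}$ with weight decay $h_L\lambda/2$. As $T\to\infty$, the separation of each logit gap converges to its value under square-loss KD with weight decay $\lambda$.*

Hence PL-KD can approach the gain (2) at every noise level. Its advantage appears at low temperature, which a square-loss analysis does not capture.

**Relation to existing work.** Mobahi et al. [6] described repeated square-loss self-distillation as a spectral filter. Later work quantifies its benefit for regression risk [7, 8, 9]. Closest in spirit, Jeong and Chung [10] show that one round with a teacher's top two labels can replace several ordinary rounds. Their result concerns label noise, and uses a linearised softmax. Plackett–Luce distillation losses also appear in [11, 12]. Our proof uses an exchange argument of the kind underlying the consistency analysis of Xia et al. [4], and $\kappa$ is a classical local slope of a rank statistic [13]. To our knowledge, the amplification rate and the limits in §4 are new.

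## 4. On the limits of other distillation losses

### 4.1 Square-loss and softmax KD

One might hope to obtain the same gain by repeating ordinary KD, or by tuning its temperature.

**Theorem 3.** *Let $f$ be obtained from $f^{(0)}$ by $r$ rounds of distillation, and let $y,j,k$ be distinct.*

*(a) For square-loss KD with arbitrary weight decays, $|\delta_y(f_j-f_k)|\le C(r+1)\varepsilon/\sigma$, where $C$ is absolute.*

*(b) For softmax KD, suppose that $\sigma\le c$ and $\varepsilon\le c\sigma$. Suppose also that each round uses a temperature $T'\ge0$ and a weight decay $\lambda'>0$ such that $T'\ge\sigma$ or $\lambda'\ge e^{-1/\sigma}$. Then $|\delta_y(f_j-f_k)|\le C\varepsilon/\sigma$. Here $c,C$ depend only on $L,r$.*

The bound in (b) is uniform over the hyperparameters. Lowering the temperature enlarges the teacher's non-target gaps, but exponentially reduces their weight in the softmax loss. Zhao et al. [14] identified this weighting by the non-target mass as a weakness of KD. Theorems 1 and 3 show that here it costs an unbounded factor.

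### 4.2 Optimality of PL-KD

Call a measurable loss $\ell(y,f^{\rm t},f)$ *$K$-regular* if:

- it is invariant under relabelling the classes;
- it is convex and twice differentiable in $f$;
- its gradient and Hessian in $f$ have norm at most $K$.

No continuity in the teacher's logits is required, and the loss may depend on $\sigma$.

**Theorem 4.** *Let $\sigma\le1$, and let $f$ be distilled from $f^{(0)}$ with a $K$-regular loss and weight decay $\lambda$. Let $y,j,k$ be distinct, and suppose the student's margin $\alpha=\mathbb E_{\rm id}[f_j-f_k\mid j]$ is positive. Then*
$$|\delta_y(f_j-f_k)|\le\frac{C\varepsilon}{\alpha\sigma^2},$$
*where $C$ depends only on $L,\lambda,K$.*

PL-KD is $K$-regular at every temperature, with $K$ depending only on $L$. In the setting of Theorem 1 it has $\alpha\ge c$, by Lemma 6(iii) below. Therefore **PL-KD with $T\le\sigma$ attains the best possible order of gain in this class**.

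## 5. Consequences for ranking-based detection

The *canonical ranking* of class $y$ places $y$ first, and orders the other classes $j$ by decreasing $S_{yj}$.

**Corollary 5.** *Fix $L,\lambda,\beta,r$, and let $\sigma\to0$ with $\sigma^{r+1}\ll\varepsilon\ll\sigma^r$. Suppose that $S/\varepsilon$ is fixed, with distinct off-diagonal entries in each row. Suppose also that $\rho_y=\rho$ does not depend on $y$.*

*(a) For the teacher, and for the students of Theorem 3 after any fixed number of rounds, every non-target gap has AUROC tending to $1/2$. Moreover, the total variation distance between the ID and OOD distributions of the full ranking tends to 0.*

*(b) After $r$ rounds of PL-KD with $T\le\sigma$, the gap $f_j-f_k$ has AUROC tending to 1 on class $y$ whenever $j,k\ne y$ and $S_{yj}>S_{yk}$.*

*(c) In the setting of (b), suppose also that $\rho\varepsilon\ll\sigma^{r+1}$. Accept a sample as ID if its ranking is the canonical ranking of its predicted class. The true positive rate tends to 1, and the false positive rate tends to $1/(L-1)!$.*

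The extra condition in (c) keeps the amplified structure below the noise on OOD samples. As in [2], these statements concern non-target structure. Scores that use the size of the target logit already separate well at small $\sigma$, by (1).

## 6. Conclusion and future work

In the model of [2], ranking supervision strengthens weak non-target structure by a factor proportional to the signal-to-noise ratio. This rate is optimal among regular losses with a constant margin, whereas a fixed number of ordinary KD rounds gains only a constant under the conditions of Theorem 3.

Our analysis concerns population minimisers of linear models, and does not optimise the dependence on $L$. It also leaves open softmax KD when both $T'<\sigma$ and $\lambda'<e^{-1/\sigma}$. Finite samples and learned features are natural next steps.

## Appendix A. Formal set-up and the one-round result

### A.1 Reduction to $L$ dimensions

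Let $M$ have the class means as columns, and put $B=(I+S)^{1/2}$. The columns of $MB^{-1}$ are an orthonormal basis of the span of the means. The component of an ID feature orthogonal to this span is independent, centred noise. By Jensen's inequality and the weight decay, each successive minimiser has its columns in the span.

We therefore work in this basis, with $W\in\mathbb R^{L\times L}$. The ID and OOD features become
$$\Phi=Be_Y+\sigma\xi\qquad\text{and}\qquad\rho_YB^{-1}e_Y+\sigma\xi,$$
where $Y$ is uniform and $\xi\sim\mathcal N(0,I_L)$. Both $\|B-I\|$ and $\|B^{-1}-I\|$ are at most $\varepsilon$. Thus, whenever $Wu\neq0$,
$$\sigma\,\delta_y(u^\top f)=\frac{(Wu)^\top(B-\rho_yB^{-1})e_y}{|Wu|}=(1-\rho_y)\frac{(Wu)_y}{|Wu|}+\theta,\qquad|\theta|\le2\varepsilon.\tag{4}$$

Since $\mathbb E\,\Phi\Phi^\top=(I+S)/L+\sigma^2I$, the initial teacher is
$$W^{(0)}=(I+S+L\tau I)^{-1}B=\phi\big(I+(\tfrac12-\phi)S+O(\varepsilon^2)\big).\tag{5}$$
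Substituting (5) and $B^{\pm1}=I\pm S/2+O(\varepsilon^2)$ into the first expression in (4) proves (1).

### A.2 Distortion

Let $\Pi=I-\mathbf 1\mathbf 1^\top/L$. Logit gaps, rankings and softmax probabilities depend on $W$ only through $W\Pi$. For $\zeta\ge\varepsilon$, say that $W$ has *distortion at most $\zeta$* if
$$W\Pi=a(I+X)\Pi\quad\text{for some }a>0\text{ and }\|X\|\le\zeta.$$
For $\zeta\le1/2$, equation (4) then gives
$$\sigma|\delta_y(f_j-f_k)|\le4\zeta,\qquad\sigma\,\delta_y(f_y-f_k)=(1-\rho_y)/\sqrt2+O(\zeta).\tag{6}$$

The mean margin of $W$ is $\operatorname{tr}(\Pi W^\top B)/(L-1)=a(1+O(\zeta))$. For small $\zeta$ we may therefore take $a$ to be the mean margin, after multiplying $\zeta$ by a constant depending on $L$. We do so whenever $W$ is a teacher. Its normalised logits are then, up to a common shift,
$$z=(I+X)^\top\Phi=m^{(Y)}+\sigma\xi+\sigma X^\top\xi,\qquad m^{(y)}=(I+X)^\top Be_y=e_y+O(\zeta).$$
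By (5), the initial teacher has distortion $O(\varepsilon)$, and
$$m_j^{(y)}-m_k^{(y)}=(1-\phi)d+O(\varepsilon^2).\tag{7}$$

### A.3 One round of PL-KD

**Lemma 6.** *Suppose the teacher has distortion at most $\zeta\le c$, and $\nu\le c$. Let $W$ be its PL-KD student. Fix distinct $y,j,k$, and put*
$$\eta=\zeta/\nu,\qquad v=W^\top e_y,\qquad\Delta=v_j-v_k,\qquad g=m^{(y)}_j-m^{(y)}_k.$$
*Then $W=W\Pi$, $\|W\|\le C$, $c/\nu\le\kappa\le C/\nu$, and:*

*(i) $\|W-w\Pi\|\le C\eta$ for a scalar $w=w_*+O(\nu)$;*

*(ii) if $g\ge0$, then $c\min\{1,g/\nu\}-C\zeta\le\Delta\le C\min\{1,g/\nu\}+C\zeta$;*

*(iii) $v_y-v_k\ge c$;*

*(iv) if $\eta\le1$, then $\Delta=wAg+O(\zeta+\eta^2)$.*

## Appendix B. Proofs of main results

We use three helper lemmas, proved in Appendix C. We also use the following consequence of strong convexity. If $W$ minimises a convex risk plus $\lambda\|W\|^2$, and $\mathcal R$ denotes this sum, then for every $W'$,
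$$\|W-W'\|\le\|\nabla\mathcal R(W')\|/(2\lambda).\tag{8}$$

### B.1 Proof of Lemma 6

By exchanging $j$ and $k$, we may assume $g\ge0$. The ListMLE loss is convex and invariant under common shifts of the logits. Its derivatives of orders one to three are bounded in terms of $L$. If class $b$ has position $i_b$ in $\pi$, then
$$-\partial_b\ell(\pi,v)=1-\sum_{i\le i_b}\frac{e^{v_b}}{\Lambda_i},\qquad\Lambda_i=\sum_{l\ge i}e^{v_{\pi(l)}}.\tag{9}$$

Let $\gamma$ have independent standard Gumbel coordinates, and let $\operatorname{sort}$ rank coordinates in decreasing order. The Plackett–Luce ranking can be realised as $\pi=\operatorname{sort}(z+T\gamma)$ [15]. Stationarity gives
$$2\lambda W=-\mathbb E\big[\Phi\,\nabla\ell(\pi,W^\top\Phi)^\top\big].\tag{10}$$
Hence $W\mathbf 1=0$ and $\|W\|\le C$.

Put $N=\sigma\xi+T\gamma$ and $\Omega=1+\sum_b(|\xi_b|+|\gamma_b|)$. Define
$$\Phi^0=e_Y+\sigma\xi,\qquad\pi^0=\operatorname{sort}(e_Y+N),\qquad\pi^1=\operatorname{sort}(m^{(Y)}+N).$$
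Write $\mathbb E_y$ for expectation given $Y=y$. For each class $y$, Lemma 7 gives
$$\mathbb E_y[\Omega^2\mathbb 1\{\pi\ne\pi^1\}]\le C\zeta,\qquad\mathbb E_y[\Omega^2\mathbb 1\{\pi^1\ne\pi^0\}]\le C\eta.\tag{11}$$
In $\pi^0$ and $\pi^1$, the target's mean exceeds every other mean by at least $1/2$. Therefore
$$\mathbb 1\{\pi^0(1)\ne Y\text{ or }\pi^1(1)\ne Y\}\le2\nu\Omega.\tag{12}$$

*Step 1: comparison with a symmetric problem.* Let $W^0$ minimise the objective with $(\Phi,\pi)$ replaced by $(\Phi^0,\pi^0)$. By uniqueness, $W^0$ commutes with all permutation matrices. Also $W^0\mathbf 1=0$, so $W^0=w\Pi$ with $|w|\le C$.

By (11) and $|\Phi-\Phi^0|\le\varepsilon$, the gradient of the original objective at $W^0$ is $O(\eta)$. Thus (8) gives $\|W-W^0\|\le C\eta$. By (12), the $(y,y)$ entry of the stationarity equation for $W^0$ reads
$$2\lambda w\,\frac nL=\frac1L\cdot\frac{n}{e^w+n}+O(\nu).$$
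The function $2\lambda w-1/(e^w+n)$ has derivative at least $2\lambda$. Hence $w=w_*+O(\nu)$, proving (i).

*Step 2: isolating one class.* Let $u=e_j-e_k$ and $D(\pi,v)=-u^\top\nabla\ell(\pi,v)$. By (10),
$$2\lambda\Delta=\mathbb E[\Phi^0_y\,D(\pi,W^\top\Phi^0)]+O(\varepsilon).$$
Consider the random remainder
$$Q(\pi,W)=\Phi^0_y\,D(\pi,W^\top\Phi^0)-\mathbb 1\{Y=y\}\,D(\pi,W^\top e_y).$$
For bounded $W$, the derivative bounds on $\ell$ show that $|Q|$ and its Lipschitz constant in $W$ are at most $C\sigma\Omega^2$.

Exchanging $j$ and $k$ in $(Y,\xi,\gamma)$ preserves their law, and changes the sign of $Q(\pi^0,W^0)$. So $\mathbb EQ(\pi^0,W^0)=0$. By (11) and (i), it follows that $|\mathbb EQ(\pi,W)|\le C\sigma\eta\le C\zeta$. Using the first bound in (11) once more,
$$2\lambda L\Delta=\mathbb E_yD(\pi^1,v)+O(\zeta).$$

Let $\bar v=v-\Delta u/2$, so that $\bar v_j=\bar v_k$. Integrating the Hessian between $\bar v$ and $v$ gives
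$$(2\lambda L+h)\Delta=\mathbb E_yD(\pi^1,\bar v)+O(\zeta),\tag{13}$$
where
$$h=\frac12\int_0^1\mathbb E_y\big[u^\top\nabla^2\ell(\pi^1,\bar v+s\Delta u/2)\,u\big]\,ds\in[0,C].$$

*Step 3: the size of the gap.* The function $D(\cdot,\bar v)$ changes sign when $j$ and $k$ are exchanged in the ranking. When $j$ precedes $k$, equation (9) at $\bar v$ gives
$$D(\pi,\bar v)=\sum_{i_j<i\le i_k}\frac{e^{\bar v_k}}{\Lambda_i}\in[c,L],$$
because $\bar v$ is bounded. By Lemma 8, $\mathbb E_yD(\pi^1,\bar v)$ lies between two positive constant multiples of $\min\{1,g/\nu\}$. With (13), this proves (ii).

*Step 4: the target margin.* Equations (10) and (11) give
$$2\lambda Lv=-\mathbb E_y\nabla\ell(\pi^1,v)+O(\sigma+\zeta).$$
If $y$ is ranked first, then $i_k\ge2$, and (9) gives $\partial_k\ell-\partial_y\ell\ge2p_k(v)-p_y(v)$. By (12),
$$2\lambda L(v_y-v_k)\ge2p_k(v)-p_y(v)-C(\nu+\zeta).$$
If $v_y-v_k\le1/2$, then $2p_k(v)-p_y(v)\ge(2-\sqrt e)p_k(v)\ge c$. This proves (iii) once $\nu$ and $\zeta$ are small enough.

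*Step 5: the slope $\kappa$.* For a vector $m'\in\mathbb R^n$ of non-target means, rank the non-target classes by their means plus the noise $N$. Let $\Psi_b(m')$ be the expected Savage score of class $b$.

Convolution with a probability measure does not increase $L^1$ norms. Hence $\|q'\|_1\le C/\nu$ and $\|q''\|_1\le C/\nu^2$. Differentiating the product density shows that the second derivatives of $\Psi$ are $O(\nu^{-2})$.

The map $\Psi$ is permutation equivariant and invariant under common shifts. Its Jacobian at 0 is therefore a multiple of the centring projection on $\mathbb R^n$. Its trace is $\sum_i\psi_i\,\mathbb E[-(\log q)'(N_{(i)})]$, so the multiple is $\kappa$. Thus
$$\Psi_j(m')-\Psi_k(m')=\kappa(m'_j-m'_k)+O(|m'|^2/\nu^2).\tag{14}$$
For $i<i'$ we have $1/n\le\psi_i-\psi_{i'}\le n$. Applying Lemma 8 with $m'=se_j$, and letting $s\downarrow0$, gives $c/\nu\le\kappa\le C/\nu$.

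*Step 6: the leading constant.* Suppose $\eta\le1$. By (i), both $v$ and $\bar v$ are within $O(\eta+\nu)$ of $w_*\Pi e_y$. The weights in Lemma 8 sum to $O(\eta)$, so
$$\mathbb E_yD(\pi^1,\bar v)=\mathbb E_yD(\pi^1,w_*e_y)+O(\eta^2+\zeta).$$

Let $D_*(\pi)$ be the Savage score of $j$ minus that of $k$, in the ranking of the non-target classes. By (9), the bounded function $D(\pi,w_*e_y)-D_*(\pi)$ vanishes whenever $\pi(1)=y$. It has mean zero under $\pi^0$, by symmetry. By (11) and (12), its mean under $\pi^1$ is at most
$$C\nu\,\mathbb E_y[\Omega\,\mathbb 1\{\pi^1\ne\pi^0\}]\le C\zeta$$
in absolute value. The non-target means are $O(\zeta)$, so (14) now yields
$$\mathbb E_yD(\pi^1,\bar v)=\kappa g+O(\zeta+\eta^2).\tag{15}$$

It remains to evaluate $h$. At a cost of $O(\eta+\nu)$, we may take the logits to be $w_*e_y$, and the ranking to be $y$ followed by a uniform ordering of the other classes. The first term of $\ell$ then contributes $1/(e^{w_*}+n)=2\lambda w_*$ to $h$.

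The expected Hessian of the other terms is a multiple of the centring projection on the non-target coordinates. A term with $i$ remaining classes has Hessian trace $1-1/i$, so this multiple is $h_n$. Therefore $h=2\lambda w_*+h_n+O(\eta+\nu)$.

Substitute this and (15) into (13), and use $\Delta=O(\eta)$. We obtain $\Delta=w_*Ag+O(\zeta+\eta^2)$. Replacing $w_*$ by $w$ costs $O(\nu\eta)=O(\zeta)$, which proves (iv). ∎

### B.2 Proof of Theorem 1

The bounds on $A$ follow from those on $\kappa$.

For (b), apply Lemma 6 with $\zeta=C\varepsilon$. Part (iii), applied with target class $j$, gives
$$c\le W_{jj}-W_{jk}\le|W(e_j-e_k)|\le C.$$
Both claims now follow from (4), (ii) and (iii).

For (a), consider a round with $\eta\le c$. By (i), the student has distortion $O(\eta)$ and mean margin $w(1+O(\eta))$. Also $|W(e_j-e_k)|=\sqrt2\,w+O(\eta)$. By (iv) and (4), its normalised mean gap $g'$ and its separation satisfy
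$$g'=Ag+O(\zeta+\eta^2),\qquad\sigma\,\delta_y(f_j-f_k)=\frac{1-\rho_y}{\sqrt2}Ag+O(\zeta+\eta^2).\tag{16}$$

Start from (7), and iterate. After $i\le r$ rounds, the distortion is $O(\varepsilon/\nu^i)$, and the normalised mean gap is
$$g_i=(1-\phi)A^id+O\big(\varepsilon/\nu^{i-1}+\varepsilon^2/\nu^{2i}\big).\tag{17}$$
The assumption $\varepsilon\le c\nu^r$ ensures that $\eta$ is small in every round. The first claim follows from (16) in round $r$, and the second from (6). ∎

### B.3 Proof of Proposition 2

Let $G(z,f)$ be the expectation of $\nabla\ell(\pi,f)$ when $\pi$ is Plackett–Luce with logits $z$. A likelihood score has mean zero, so $G(z,z)=0$. As in Step 6, the expected Hessian at zero logits under a uniform ranking is $h_L\Pi$. Integrating the Hessian therefore gives
$$T\,G(z/T,f/T)\to h_L\Pi(f-z),\qquad|T\,G(z/T,f/T)|\le C|f-z|.$$

Let $W_{\rm sd}$ be the square-loss student. Let $\mathcal R_T$ be the PL-KD objective, and $W_T$ its minimiser. By dominated convergence,
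$$aT\,\nabla\mathcal R_T\Big(\frac{W_{\rm sd}\Pi}{aT}\Big)\to h_L\Big(\mathbb E[\Phi\Phi^\top](W_{\rm sd}-W^{(0)})+\lambda W_{\rm sd}\Big)\Pi=0.$$
By (8), $aT\,W_T\to W_{\rm sd}\Pi$. The matrix $W_{\rm sd}$ is invertible, and separation is invariant under positive scaling. The claim follows. ∎

### B.4 Proof of Theorem 3

**Part (a).** With weight decays $\lambda_1,\dots,\lambda_r$, the normal equations give $W=\chi(I+S)$, where
$$\chi(x)=\frac{\sqrt x}{x+L\tau}\prod_{i=1}^r\frac{x+L\sigma^2}{x+L\sigma^2+L\lambda_i}.$$
On $[1/2,3/2]$ we have $|(\log\chi)'|\le2r+1$. If $(2r+1)\varepsilon\le1/4$, then $W$ has distortion at most $2(2r+1)\varepsilon$, and (6) applies. Otherwise the bound $|\delta_y|\le2/\sigma$ suffices.

**Part (b).** In this proof, constants depend only on $L$. We show that a teacher with distortion at most $\zeta\le c\sigma$ has a student with distortion at most $C\zeta$. Induction and (6) then finish the proof.

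Write $\lambda$ for the weight decay in this round, and $t=1/T'\in(0,\infty]$. For $t=\infty$, interpret $p(tz)$ as the indicator of the largest coordinate. The objective has gradient
$$\nabla\mathcal R(W)=\mathbb E\big[\Phi\,(p(W^\top\Phi)-p(tz))^\top\big]+2\lambda W.$$
In particular, its minimiser satisfies $W=W\Pi$.

*A tail bound.* For $s\in[0,\infty]$, put $\hat s=\min\{s,1/\sigma\}$ and $b(s)=\hat se^{-\hat s}$. Let $J=\operatorname{diag}(p)-pp^\top$ be the softmax Jacobian. Every $V$ in the convex hull of $\Phi^0,\Phi,z$ satisfies $|V-e_Y|\le C\sigma(1+|\xi|)$. Also
$$1-p_Y(sV)\le\sum_{i\ne Y}\min\{1,e^{s(V_i-V_Y)}\}\le\sum_{i\ne Y}e^{\hat s(V_i-V_Y)}.$$
Both $|p-e_Y|$ and $\|J\|$ are at most $2(1-p_Y)$. Hence
$$|p(sV)-e_Y|+\|J(sV)\|\le Ce^{C|\xi|}e^{-\hat s}.\tag{18}$$

*The symmetric problem.* Replace both $\Phi$ and $z$ by $\Phi^0$. As in Step 1, the minimiser is $W^0=w\Pi$. Put $\Gamma(s)=\mathbb E[(\Phi^0)^\top p(s\Phi^0)]$. The trace of the stationarity equation is
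$$2\lambda nw=\Gamma(t)-\Gamma(w).\tag{19}$$
The derivative $\Gamma'(s)=\mathbb E[(\Phi^0)^\top J(s\Phi^0)\Phi^0]$ lies in $(0,C]$, so $0<w<t$.

We claim that $w\le1/\sigma$. This is immediate if $T'\ge\sigma$. Otherwise $\lambda\ge e^{-1/\sigma}$. If $w>1/\sigma$, then (18) and (19) give $\lambda w\le Ce^{-1/\sigma}$. Thus $w\le C$, a contradiction for small $\sigma$.

Put $\vartheta=\lambda+e^{-w}$. We next claim that
$$b(w)+b(t)+\mathbb E|p(w\Phi^0)-p(t\Phi^0)|\le C\vartheta w.\tag{20}$$
If $w\ge1$, this follows from $b(t)\le b(w)=we^{-w}$ and (18). If $w<1$, the left side is at most $C\min\{t,1\}$. Restricting to $|\xi|\le1$ shows that $\Gamma'\ge c$ on $[0,1]$. So (19) gives
$$c\min\{t,1\}\le\Gamma(t)-\Gamma(0)\le C(\lambda+1)w\le C\vartheta w,$$
which proves (20).

*The gradient at $W^0$.* Subtracting the stationarity equation of the symmetric problem gives
$$\begin{aligned}\nabla\mathcal R(W^0)={}&\mathbb E\big[(\Phi-\Phi^0)(p(w\Phi^0)-p(t\Phi^0))^\top\big]\\&+\mathbb E\big[\Phi\,(p(w\Phi)-p(w\Phi^0))^\top\big]-\mathbb E\big[\Phi\,(p(tz)-p(t\Phi^0))^\top\big].\end{aligned}$$
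The first term is $O(\zeta\vartheta w)$ by (20). By (18) and the mean value inequality, the second is $O(\zeta b(w))$. In the same way, the third is $O(\zeta b(t))$ when $t\le1/\sigma$.

For $t>1/\sigma$, set $F(Y,V)=V(p(tV)-e_Y)^\top$. By (18), the third expectation equals
$$\mathbb EF(Y,z)-\mathbb EF(Y,\Phi^0)+O(\zeta e^{-1/\sigma}).$$
Both variables $F$ have second moment at most $Ce^{-2/\sigma}$. Lemma 9, applied given $Y$, bounds this expression by $C(\zeta/\sigma)e^{-1/\sigma}=C\zeta b(t)$. In all cases, then,
$$\|\nabla\mathcal R(W^0)\|\le C\zeta\vartheta w.\tag{21}$$

*Local strong convexity.* Suppose $\|W'-W^0\|\le1$ and $|\xi|\le1$. Since $w(\sigma+\varepsilon)\le2$, the logits $W'^\top\Phi$ equal $we_Y+O(1)$ up to a common shift. Every softmax probability is therefore at least $ce^{-w}$, and so $J\succeq ce^{-w}\Pi$. For $H=H\Pi$, it follows that
$$\nabla^2\mathcal R(W')[H,H]\ge2\lambda\|H\|^2+ce^{-w}\,\mathbb E\big[\mathbb 1\{|\xi|\le1\}\,|H^\top\Phi|^2\big]\ge c\vartheta\|H\|^2.$$
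The last step uses the symmetry of $\xi$ and $B^2\succeq I/2$.

Integrating along the segment from $W^0$ to the minimiser $W$, and using (21), gives
$$\min\{1,\|W-W^0\|\}\le C\zeta w.$$
The right side is at most $C\zeta/\sigma<1$. Hence $\|W-w\Pi\|\le C\zeta w$, as required. ∎

### B.5 Proof of Theorem 4

We subtract $\ell(y,f^{\rm t},0)$ from the loss, so that its expectation is finite. Stationarity gives $\|W\|\le C$. Let $u=e_j-e_k$. Since $|Be_j|=1$, we have $\alpha\le|Wu|\le C$. If $\varepsilon\ge c\sigma$, the claim follows from $|\delta_y|\le2/\sigma$. Assume then that $\varepsilon<c\sigma$.

By (5), the teacher's logits are exactly $\phi z$, where $z=(I+X)^\top\Phi$ and $\|X\|\le C\varepsilon$. Let $W^0$ be the minimiser when both $\Phi$ and $z$ are replaced by $\Phi^0$. It is bounded and commutes with permutations, so $(W^0u)_y=0$.

Put $F(Y,V)=V\,\nabla_f\ell(Y,\phi V,(W^0)^\top V)^\top$. The bounds on the gradient and Hessian of $\ell$ give
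$$\nabla\mathcal R(W^0)=\mathbb EF(Y,z)-\mathbb EF(Y,\Phi^0)+O(\varepsilon).$$
This is $O(\varepsilon/\sigma)$ by Lemma 9. Hence $|(Wu)_y|\le C\varepsilon/\sigma$ by (8). Substituting into (4), and using $\alpha\le|Wu|\le C$, proves the claim. ∎

### B.6 Proof of Corollary 5

Consider a classifier with distortion at most $\zeta$, where $\zeta\to0$. By Lemma 9, given $Y=y$, its normalised logits $z$ are within total variation distance

- $C\zeta/\sigma$ of $\mathcal N(e_y,\sigma^2I)$ on ID samples;
- $C(\rho\zeta/\sigma+\zeta)$ of $\mathcal N(\rho e_y,\sigma^2I)$ on OOD samples.

Averaged over $y$, both reference distributions are exchangeable. Their rankings are therefore uniform.

In (a), the proof of Theorem 3 gives $\zeta=O(\varepsilon)=o(\sigma)$. Both ranking distributions tend to the uniform distribution. The non-target separations tend to 0 by (6).

In (b), Theorem 1(a) gives separations of order $\varepsilon/\sigma^{r+1}\to\infty$.

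In (c), equation (17) shows that the normalised ID means are in canonical order, with non-target gaps of order $\varepsilon/\sigma^r\gg\sigma$. The target gaps tend to 1, and the noise has order $\sigma$. So the ID ranking is canonical with probability tending to 1. The distortion is $\zeta=O(\varepsilon/\sigma^r)$, so $\rho\zeta/\sigma+\zeta\to0$ and the OOD ranking tends to uniform. Exactly $L$ of the $L!$ rankings are canonical. ∎

## Appendix C. Additional helper results

Recall that $N=\sigma\xi+T\gamma$ and $\Omega=1+\sum_b(|\xi_b|+|\gamma_b|)$.

**Lemma 7.** *Let $m\in\mathbb R^L$ be fixed, and let $U$ be any random vector with $|U|\le s\Omega$. Then*
$$\mathbb E\big[\Omega^2\,\mathbb 1\{\operatorname{sort}(m+N+U)\ne\operatorname{sort}(m+N)\}\big]\le Cs/\nu.$$

*Proof.* If the rankings differ, then $|m_b-m_{b'}+N_b-N_{b'}|\le2s\Omega$ for some $b\ne b'$. Tilt the law of $(\xi,\gamma)$ by the integrable weight $e^{\Omega/2}$. The coordinates remain independent and have bounded densities. Under the tilted law, $N_b-N_{b'}$ therefore has density at most $C/\max\{\sigma,T\}$.

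Under the original law, the probability that the rankings differ and $i\le\Omega<i+1$ is thus at most $Ce^{-i/2}(i+1)s/\nu$. Multiply by $(i+1)^2$, and sum over $i\ge1$. ∎

**Lemma 8.** *Let $\pi=\operatorname{sort}(m+N)$ on any set of classes containing $j,k$, and suppose $g=m_j-m_k\ge0$. There are weights $\theta_{\pi'}\ge0$ such that*
$$\mathbb ED(\pi)=\sum_{\pi':\,j\text{ precedes }k}\theta_{\pi'}D(\pi')$$
*for every $D$ that changes sign when $j$ and $k$ are exchanged. Their sum lies between $c\min\{1,g/\nu\}$ and $C\min\{1,g/\nu\}$.*

*Proof.* Let $\theta_{\pi'}$ be the probability of $\pi'$, minus the probability of $\pi'$ with $j,k$ exchanged. The identity is immediate.

The Gaussian and Gumbel densities are log-concave, and convolution preserves log-concavity [16]. Thus, for $x>x'$,
$$q(x-m_j)\,q(x'-m_k)\ge q(x'-m_j)\,q(x-m_k).$$
Indeed, the two pairs of arguments have equal sums, and the pair on the right is more spread out. Integrating over the scores that produce $\pi'$ gives $\theta_{\pi'}\ge0$.

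The weights sum to $\Pr(|N_j-N_k|\le g)$. The variable $N_j-N_k$ has a symmetric log-concave density bounded by $C/\nu$, and has variance at most $C\nu^2$. The density bound gives the upper estimate. For the lower estimate, the probability is concave in $g\ge0$, and is at least $1/2$ at $g=C\nu$ by Chebyshev's inequality. ∎

**Lemma 9.** *Let $P=\mathcal N(m,\sigma^2(I+X)^\top(I+X))$ and $P'=\mathcal N(m',\sigma^2I)$, where $\|X\|\le1/2$. For every matrix-valued $F$ that is square-integrable under both laws,*
$$\|\mathbb E_PF-\mathbb E_{P'}F\|\le C\Big(\frac{|m-m'|}\sigma+\|X\|\Big)\big(\mathbb E_P\|F\|^2+\mathbb E_{P'}\|F\|^2\big)^{1/2}.$$

*Proof.* Identify the laws with their densities. The standard Hellinger bound and the formula for Gaussian relative entropy give
$$\int(\sqrt P-\sqrt{P'})^2\le\operatorname{KL}(P\,\|\,P')\le\frac{|m-m'|^2}{2\sigma^2}+C\|X\|^2.$$
Write $P-P'=(\sqrt P-\sqrt{P'})(\sqrt P+\sqrt{P'})$, and apply the Cauchy–Schwarz inequality. ∎
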